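# Price Speed, Ledger Delay, and the Limits of Personalised Compliance Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how reliably a token bond can hold an agent's windowed compliance near a target, when prices move at bounded speed and the ledger reports with a delay. In the clipped-linear model of Ferraro, Zhao, King and Shorten, in a regime of small tolerances and rare violations, we find the exact exponent of the least long-run violation probability over all causal pricing rules. With a window of order $1/\epsilon$, price steps of order $\epsilon$ and a fixed delay, a different rule improves their bound $B\delta^{-2}\epsilon$ to $B\delta^{-2}\epsilon^{4/3}$. No rule with the same speed limit can raise the power $4/3$.

**Index Terms.** Compliance, Stochastic Control, Rate Limits, Moderate Deviations, Distributed Ledger Technologies.

## I. Introductory remarks

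The aim of this paper is to find the limit of what feedback pricing can do for compliance with a social contract. The setting is due to Ferraro, Zhao, King and Shorten [1]. Each agent stakes a bond, a larger bond makes compliance more likely, and a ledger reports behaviour after a delay. Their pricing rule has an averaging window of order $1/\epsilon$ and price steps at most of order $\epsilon$. They prove that the windowed compliance of each agent stays near the target $Q$, in the sense that

$$\limsup_{k\to\infty}\mathbb P\big(|\overline M_i(k)-Q|>\delta\big)\le B\,\delta^{-2}\epsilon. \tag{1}$$

We ask how small the left side can be made by any rule that reads the same ledger and obeys the same limit on price steps.

As an example, consider a bicycle-sharing operator who promises that a member's deposit will change only slightly from one loan to the next. After a chance run of late returns, the operator must first wait for the ledger and then raise the deposit gradually. Meanwhile the member's record can leave the acceptable range. An early reaction carries its own risk, since a deposit that has been raised is also slow to come down.

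The control laws of [1] have been applied to lane changing in [2], and a design based on control Lyapunov functions is developed for routing in [3]. To our knowledge, this literature contains no lower bound over all pricing rules. Judging a controller by the exponent of a rare exit is a classical idea [4], [5]. The closest probabilistic result is the tail $\exp(-8x^{3/2}/\sqrt{27})$ of the maximum of Brownian motion minus a parabola [6], [7]. That exponent describes a one-sided excursion against a prescribed ramp, and it reappears in our short-delay case. Our main task is to attain it on both sides at once, in steady state, with one causal rule. We use three known devices: prediction across the delay [8], nested saturations [9], and an energy function of the kind used for noisy Hamiltonian systems [10]. The lower bounds use the standard change-of-measure method.

For the clipped-linear response of [1], and in the small-tolerance regime (7) below, our contributions are:

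(i) a lower bound on the violation probability of every causal rule of bounded speed;

(ii) a personalised rule that attains its exponent, including the constant, without being told the agent's proclivity;

(iii) proofs that, in the scaling of [1], the original rule has no better exponent than a correctly set constant price, and that no rule is optimal at two tolerances in a fixed ratio.

### A. Paper structure

Section II defines the model and the admissible rules. Section III states and proves the results, with the proofs of the lemmas deferred to the Appendix. Section IV evaluates the exponent in three scenarios, and Section V concludes.

## II. Mathematical Framework

There are $n$ agents, and $M_i(k)\in\{0,1\}$ records whether agent $i$ complies at time $k$. Let $\mathcal F(k)$ be generated by all records up to time $k$ and by any random seed used by the controller, with $\mathcal F(k)=\mathcal F(0)$ for $k<0$. Given $\mathcal F(k)$, the next records are independent and

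$$\mathbb P\big(M_i(k+1)=1\,|\,\mathcal F(k)\big)=p\big(q_i+b_i(k)\big),\qquad p(y)=\min\{1,\max\{0,y\}\}. \tag{2}$$

Here $q_i$ is the agent's constant proclivity and $b_i(k)$ is the price of the bond. The windowed compliance obeys

$$\overline M_i(k+1)=\gamma\overline M_i(k)+\eta M_i(k+1),\qquad \eta=1-\gamma\in(0,1). \tag{3}$$

As in [1], initial conditions are normalised: $\overline M_i(0)$ and $q_i+b_i(0)$ lie in $[0,1]$. The target $Q\in(0,1)$ is fixed, and $\sigma^2=Q(1-Q)$.

Let $m\ge0$ be the ledger delay, let $d=m+1$, and let $r>0$. A pricing rule is *admissible* if it meets two conditions for all $i$ and $k$.

- **Delay:** $b_i(k)$ is $\mathcal F(k-d)$-measurable.
- **Speed:** $|b_i(k+1)-b_i(k)|\le r$.

Such a rule may be nonlinear, randomised and time-varying. It may use global signals, and it may know every $q_i$. We measure its performance for a given agent by

$$\pi(\delta)=\limsup_{k\to\infty}\mathbb P\big(|\overline M_i(k)-Q|>\delta\big).$$

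Adding the global and individual signals of [1] gives the rule

$$b_i(k+1)=b_i(k)+\alpha\Big(Q-\frac1n\sum_{j=1}^nM_j(k-m)\Big)+\beta\big(Q-\overline M_i(k-m)\big). \tag{4}$$

It is analysed there in the scaling

$$\eta=w\epsilon,\qquad \beta=\beta_0\eta,\qquad \alpha=\alpha_0\epsilon^{3/2},\qquad \epsilon\to0, \tag{5}$$

with $m$, $w>0$, $\alpha_0>0$ and $\beta_0\in(0,1]$ fixed. Its steps are at most $(\alpha+\beta)\max\{Q,1-Q\}$, so for small $\epsilon$ it is admissible with $r=\beta$.

## III. Theoretical Analysis

Our main result is that the best possible exponent is

$$J(\delta)=\frac1{\sigma^2\eta}\,\inf_{t\ge0}\frac{\big(\delta+\frac r\eta\,(t-1+e^{-t})\big)^2}{1-e^{-2(t+\eta d)}}. \tag{6}$$

**Theorem 1.** *Consider any sequence of parameters $(n,\eta,r,m,\delta)$ along which*

$$\delta\to0,\qquad r\delta/\eta\to0,\qquad J=J(\delta)\to\infty. \tag{7}$$

**a)** *Every sequence of admissible rules satisfies $\pi(\delta)\ge e^{-(1+o(1))J}$.*

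**b)** *There are admissible rules with $\pi(\delta)\le e^{-(1-o(1))J}$, uniformly over proclivities and normalised initial conditions. They price each agent from that agent's own record and do not know $q_i$.*

**c)** *Fix $\kappa>0$ and let $\Pi=\limsup_k\mathbb P(\max_i|\overline M_i(k)-Q|>\delta)$. If $\log n\le(1-\kappa)J$, the rules in b) give $\Pi\to0$. If $\log n\ge(1+\kappa)J$, no sequence of admissible rules does.*

The next two results compare this limit with [1]. We write $x\ll y$ for $x/y\to0$.

**Theorem 2.** *Assume the scaling (5) and let $r=\beta$.*

**a)** *If $\epsilon^{2/3}\ll\delta\ll1$, then Theorem 1 applies with*

$$J(\delta)\sim\sqrt{\frac{32\beta_0}{27}}\;\frac{\delta^{3/2}}{\sigma^2w\epsilon}.$$

**b)** *The infimum of $\limsup_k\mathbb E(\overline M_i(k)-Q)^2$ over admissible rules is of exact order $\epsilon^{4/3}$. Hence some rule satisfies $\pi(\delta)\le B\delta^{-2}\epsilon^{4/3}$ for all $\delta>0$. On the other hand, $\pi(\epsilon^{2/3})$ is bounded away from zero as $\epsilon\to0$, uniformly over admissible rules.*

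**c)** *If $\epsilon^{1/2}\ll\delta\ll1$, then the rule (4) satisfies*

$$\pi(\delta)\ge\exp\Big(-(1+o(1))\frac{\delta^2}{\sigma^2w\epsilon}\Big).$$

**Theorem 3.** *In the setting of Theorem 2(a), fix $\ell>1$. No sequence of admissible rules attains the bound of Theorem 1(b) at both tolerances $\delta$ and $\ell\delta$.*

*Remark:* At the tolerance $\delta=\epsilon^{1/3}$ singled out in [1], the bound (1) is of order $\epsilon^{1/3}$. The best admissible rule achieves $\exp(-\Theta(\epsilon^{-1/2}))$, whereas (4) cannot go below $\exp(-O(\epsilon^{-1/3}))$.

*Remark:* Some restriction on speed is essential. If $r\ge1$ and $q_i$ is known, the price can force each record to be $0$ or $1$ at will, and the long-run error is $O(\eta)$ with certainty.

### A. Scaling

We fix an agent and drop the index $i$. Terms $o(1)$ refer to the parameter sequence and are uniform in $k$. The meaning of "large $k$" may depend on the parameters and on the rule. Define

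$$S(k)=\frac{\overline M(k)-Q}{\eta},\qquad g(k)=p(q+b(k))-Q,\qquad \xi(k+1)=M(k+1)-Q-g(k).$$

Then $|g(k+1)-g(k)|\le r$. The $\xi(k+1)$ are martingale differences, and their conditional variances $v(k)\le1/4$ satisfy $|v(k)-\sigma^2|\le|g(k)|$. Iterating (3) gives

$$S(k+K)=\gamma^KS(k)+\sum_{j=0}^{K-1}\gamma^{K-1-j}g(k+j)+N,\qquad N=\sum_{j=1}^K\gamma^{K-j}\xi(k+j). \tag{8}$$

We use the scales

$$s=\frac\delta\eta,\quad T=\min\Big\{\frac1\eta,\ d+\sqrt{s/r}\Big\},\quad h=\frac1T,\quad \vartheta=\frac s{\sigma^2T},\quad \Lambda=\vartheta s.$$

A violation is the event $|S|>s$. Taking $t=0$ in (6) shows that $J\le2s^2/\sigma^2$, so $s\to\infty$ and $\eta\to0$. Also $s/T\le\max\{\delta,\sqrt{rs}\}\to0$. Therefore $h$, $\vartheta$ and $\Lambda h=\sigma^2\vartheta^2$ all tend to zero.

It suffices to prove Theorem 1 along subsequences on which

$$\eta T\to a\in[0,1],\qquad rT^2/s\to c\in[0,\infty],\qquad d/T\to D\in[0,\infty].$$

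Put

$$A(t)=\int_0^te^{-ay}dy,\qquad H(t)=\int_0^tA(y)\,dy,\qquad W(t)=\int_0^te^{-2ay}dy.$$

With the convention $\infty\cdot0=0$, we claim that

$$\frac J\Lambda\ \to\ I=\inf_{t\ge0}\frac{(1+cH(t))^2}{2W(t+D)}\in(0,\infty). \tag{9}$$

Indeed, a change of variable shows that $J/\Lambda$ equals this infimum evaluated at $(\eta T,\,rT^2/s,\,d/T)$. There are two cases.

- If $c=0$ or $D=\infty$, then eventually $T=1/\eta$, so the ratio is at least $1$. Taking $t$ large, or $t=0$, respectively, shows that $J/\Lambda\to1=I$.
- Otherwise the minimisers stay bounded, and (9) follows by continuity. When $c=\infty$ the minimisers tend to $0$, and the definition of $T$ forces $D\ge1$.

In particular $\Lambda\to\infty$.

### B. Proof of Theorem 1(a) and (c)

We first show that a successful rule keeps the compliance probability near $Q$. It therefore cannot reduce the noise. We then let the noise outrun the price.

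**Lemma 4.** *Every admissible rule satisfies $\limsup_k\mathbb E|g(k)|\le2\pi(\delta)+o(1)$.*

**Lemma 5.** *Let $G\in\mathcal F(k)$ have positive probability.*

**a)** *Let $\lambda_1,\dots,\lambda_K$ be constants with $|\lambda_j|\le\bar\lambda<1$. Obtain $\widetilde{\mathbb P}$ from $\mathbb P(\cdot\,|\,G)$ by adding $\lambda_jv(k+j-1)$ to the conditional probability that the agent complies at time $k+j$. Then for every $F\in\mathcal F(k+K)$,*

$$\widetilde{\mathbb P}(F)\log\frac1{\mathbb P(F\,|\,G)}\le\log2+\frac1{2(1-\bar\lambda)}\sum_{j=1}^K\lambda_j^2\,\widetilde{\mathbb E}\,v(k+j-1).$$

**b)** *Let $K/T\to t\in(0,\infty)$ and $\omega\to0$, and suppose that $\sum_{j<K}|g(k+j)|\le\omega K$ on $G$. Then for fixed $y>0$ and either sign, uniformly in $G$ and in the rule,*

$$\mathbb P(\pm N>ys\,|\,G)\ge\exp\Big(-\Lambda\Big[\frac{y^2}{2W(t)}+o(1)\Big]\Big).$$

For part (a) we may assume that $\pi(\delta)\to0$. Fix $t\ge0$ and a finite $D'\in[0,D]$ with $t+D'>0$, taking $t=0$ if $c=\infty$. Let $d'=\min\{d,\lfloor D'T\rfloor\}$ and $K=d'+\lfloor tT\rfloor$. By the delay condition,

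$$\mu=\gamma^KS(k)+\sum_{j<K}\gamma^{K-1-j}g\big(k+\min\{j,d'\}\big)$$

is $\mathcal F(k)$-measurable. By the speed condition and (8),

$$|S(k+K)-\mu-N|\le r\sum_{j<K}\gamma^{K-1-j}(j-d')_+=s\big(cH(t)+o(1)\big). \tag{10}$$

Similarly,

$$\sum_{j<K}|g(k+j)|\le\sum_{j<K}\big|g(k+\min\{j,d'\})\big|+rtTK.$$

The right side is $\mathcal F(k)$-measurable, and $rtT\to0$. By Lemma 4 and Markov's inequality, there is $\omega\to0$ such that, for large $k$, the right side is at most $\omega K$ on an event $G\in\mathcal F(k)$ of probability at least $3/4$.

Let $\varsigma=1$ if $\mu\ge0$, and $\varsigma=-1$ otherwise. Apply Lemma 5(b), with $y$ slightly larger than $1+cH(t)$, to the $\mathcal F(k)$-measurable subsets of $G$ on which $\varsigma$ is constant. Together with (10), this gives, almost surely on $G$,

$$\mathbb P\big(\varsigma S(k+K)>s\,|\,\mathcal F(k)\big)\ge\exp\Big(-\Lambda\Big[\frac{(1+cH(t))^2}{2W(t+D')}+o(1)\Big]\Big). \tag{11}$$

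The infimum of the fraction over the allowed pairs $(t,D')$ is $I$. This proves part (a).

The first claim of part (c) follows from part (b) by a union bound. For the second, suppose that $\log n\ge(1+\kappa)J$ and $\Pi\to0$. The argument above then applies uniformly to all agents and gives events $G_i$. By Markov's inequality, at least $n/2$ of them occur with probability at least $1/2$. Choose $(t,D')$ so that the right side of (11) exceeds $e^{-(1+\kappa/2)J}$.

Generate the records by comparing independent uniform variables with the probabilities (2). For each agent, use the same uniform variables to run a fictitious copy. Its price agrees with the true price until time $k+d'$, and afterwards moves by $-\varsigma_ir$ at every step. The proof of (11) applies to this copy. By monotonicity, $\varsigma_iS_i(k+K)$ is at least as large for the true agent as for the copy.

The copies are independent given $\mathcal F(k)$. Hence

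$$\Pi\ge\tfrac12\Big(1-\exp\big(-\tfrac n2e^{-(1+\kappa/2)J}\big)\Big)\to\tfrac12,$$

which is a contradiction. ∎

### C. Proof of Theorem 1(b)

**Calibration.** The rule begins by holding the price at $b(0)$. The records are then independent with mean $q+b(0)$. By Hoeffding's inequality, a long enough sample gives an estimate with $|\hat q-q|\le\vartheta^2$, except with probability at most $\min\{\delta^2,e^{-2J}\}$. We condition on success from now on.

Once the estimate is available, the rule moves the price to $Q-\hat q$ at admissible speed and holds it for $d+1$ steps. The quantities

$$\hat g(k)=\hat q+b(k)-Q,\qquad \hat\xi(k+1)=M(k+1)-Q-\hat g(k)$$

are observable, and $S(k+1)=\gamma S(k)+\hat g(k)+\hat\xi(k+1)$.

Our rule will keep $\hat g=o(1)$ uniformly. Thus $v=\sigma^2+o(1)$ and $\hat\xi=\xi+q-\hat q$. For $\mathcal F(k)$-measurable $\lambda$ bounded by a constant, Taylor expansion gives

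$$\log\mathbb E\big[e^{\vartheta\lambda\hat\xi(k+1)}\,|\,\mathcal F(k)\big]\le\Lambda h\big(\tfrac12\lambda^2+o(1)|\lambda|\big). \tag{12}$$

If $c=0$ or $D=\infty$, the rule leaves the price constant. In this case $h=\eta$ and $I=1$. Applying (12) with $\lambda=\pm2\gamma^j$, $j\ge0$, gives $\limsup_k\mathbb Ee^{\pm2\vartheta S(k)}\le e^{\Lambda(1+o(1))}$. Markov's inequality completes the proof.

Suppose now that $c>0$ and $D<\infty$. The infimum in (9) is continuous as $c$ is approached from below. We may therefore replace $c$ by a smaller finite positive number, and $I$ by the corresponding infimum. Then $cs/T^2\le r$ eventually.

**The feedback law.** Let $t_*$ attain the infimum in (9). It is positive, because the ratio is either infinite or strictly decreasing at $t=0$. Define

$$\theta=\frac{1+cH(t_*)}{W(t_*+D)},\qquad \nu=e^{-aD},\qquad \Gamma=e^{at_*},\qquad \tau=\Gamma A(t_*).$$

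The definition of $\tau$ and the first-order condition at $t_*$ give

$$1+a\tau=\Gamma,\qquad \theta\nu^2=2c\tau\Gamma. \tag{13}$$

The controller's state consists of the predicted error and the latest committed price:

$$x_k=\frac1s\Big(\gamma^dS(k)+\sum_{j<d}\gamma^{d-1-j}\hat g(k+j)\Big),\qquad f_k=\frac Ts\,\hat g(k+d).$$

Both are $\mathcal F(k)$-measurable, and

$$x_{k+1}=\gamma x_k+hf_k+\zeta_{k+1},\qquad \zeta_{k+1}=\gamma^d\hat\xi(k+1)/s. \tag{14}$$

Fix $0<\kappa\le\min\{1/2,1/(c\tau)\}$, and let $\mathrm{sat}$ denote clipping to $[-1,1]$. Starting from $f=0$, the rule is

$$f_{k+1}=f_k+hu_k,\qquad u_k=-c\,\mathrm{sat}\big(\mathrm{sat}(z_k/\kappa)+\kappa^2f_k\big),\qquad z_k=x_k+\tau f_k. \tag{15}$$

This is a smoothed relay which switches on the line $x+\tau f=0$. Its price steps are at most $cs/T^2$, so it is admissible.

If $f_k\le\kappa^{-2}$, then $u_k\le c(1-\kappa^2f_k)$, and so $f_{k+1}\le\kappa^{-2}$ once $hc\kappa^2\le1$. By symmetry $|f_k|\le\kappa^{-2}$ at all times. Hence $\hat g=o(1)$, as required for (12).

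**Two estimates.** With $z=x+\tau f$ and $U(z)=\int_0^z\mathrm{sat}(y/\kappa)\,dy$, define

$$V(x,f)=(1-\kappa)\,\theta\Big(\frac{U(z)}\Gamma+\frac{f^2}{2c}\Big),$$

$$L(t,x,f)=\theta\big(e^{-at}x+A(t)f\big)+\phi(t),\qquad \phi(t)=\tfrac12\theta^2W(t+D)-\theta cH(t)-\theta.$$

The function $V$ measures how unlikely a state is. The function $L$ is the Chernoff exponent for a violation after the price has fallen at full speed for a scaled time $t$.

**Lemma 6.** *Far enough along the parameter sequence, $\limsup_k\mathbb E\,e^{\Lambda V(x_k,f_k)}\le2e^{\Lambda\kappa}$.*

**Lemma 7.** *If $x+\tau f\le\kappa$, then $L(t,x,f)\le-I+\theta\kappa+\theta f^2/(2c)$ for all $t\ge0$.*

Lemma 7 is the reason that the constant is sharp. The noise might first drive the price the wrong way and only then push the error out. The advantage it gains is at most $\theta f^2/(2c)$, and by Lemma 6 this is essentially the cost of reaching that price.

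**The violation probability.** Below, $C$ denotes constants independent of $\kappa$. Since $U(z)\ge|z|-\kappa/2$, the sets $\{V\le I\}$ lie in one compact set that does not depend on $\kappa$. Choose $t_1$ so that $L\le-I$ on this set for all $t\ge t_1$. This is possible because $H(t)$ grows faster than $1+A(t)+W(t+D)$.

Fix a large $k$, and let $l_1=\lceil t_1T\rceil$ and $\chi(y)=\min\{1,e^{\Lambda y}\}$. For $0\le l\le l_1$ put

$$L_l=\theta\big(\gamma^lx_{k-l}+A(lh)f_{k-l}\big)+\phi(lh).$$

When the state lies in the compact set, $L_l=L(lh,x_{k-l},f_{k-l})+o(1)$.

We have $S(k+d)=sx_k+\sum_{j=1}^d\gamma^{d-j}\hat\xi(k+j)$. A Chernoff bound conditional on $\mathcal F(k)$, using (12), gives

$$\mathbb P(S(k+d)>s)\le e^{o(\Lambda)}\,\mathbb E\chi(L_0). \tag{16}$$

We now work backwards in time. Write $t=lh$ and $u=u_{k-l-1}$. By (14) and (15), uniformly in the state and in $l<l_1$,

$$L_l-L_{l+1}=\theta\gamma^l\zeta_{k-l}+h\big(\theta A(t)u-\phi'(t)+o(1)\big).$$

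Since $\phi'(t)=\frac12\theta^2\nu^2e^{-2at}-\theta cA(t)$, the bound (12) yields

$$\mathbb E\big[e^{\Lambda L_l}\,|\,\mathcal F(k-l-1)\big]\le e^{\Lambda L_{l+1}}\exp\big(\Lambda h[\theta A(t)(u+c)+o(1)]\big).$$

Call the state at time $k-l-1$ *regular* if $V\le I$ and $z>\kappa$. At a regular state $u+c\le c\kappa^2|f|\le C\kappa$, and at every state $u+c\le2c$. Because $\min\{1,\cdot\}$ is concave and $\Lambda h\to0$, it follows that

$$\mathbb E\chi(L_l)\le e^{C\kappa\Lambda h}\,\mathbb E\chi(L_{l+1})+C\Lambda h\,\mathbb E\big[\chi(L_{l+1});\ \text{not regular}\big]. \tag{17}$$

At a state that is not regular,

$$\chi(L_{l+1})\le e^{\Lambda(V-I+C\kappa)}. \tag{18}$$

This is trivial if $V>I$. Otherwise $z\le\kappa$, and it follows from Lemma 7 because $\theta f^2/(2c)\le V+2\kappa I$. By the choice of $t_1$, the bound (18) also holds for $\chi(L_{l_1})$, whatever the state at time $k-l_1$.

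Iterating (17) over $l<l_1$, and using (18) and Lemma 6, we obtain

$$\mathbb E\chi(L_0)\le C(1+\Lambda)\,e^{-\Lambda(I-C\kappa)}.$$

The law (15) is odd and (12) is symmetric in $\lambda$, so the event $S(k+d)<-s$ is treated in the same way. Combining this with (16) and the calibration error gives $\limsup\Lambda^{-1}\log\pi(\delta)\le-I+C\kappa$. Since $\kappa$ is arbitrary, part (b) follows. ∎

### D. Proof of Theorem 2

**a)** Here $\sqrt{s/r}=\eta^{-1}\sqrt{\delta/\beta_0}$ tends to infinity and is $o(1/\eta)$. Hence $(a,c,D)=(0,1,0)$ and $\Lambda\sim\sqrt{\beta_0}\,\delta^{3/2}/(\sigma^2\eta)\to\infty$. By (9),

$$\frac J\Lambda\to\min_{t>0}\frac{(1+t^2/2)^2}{2t}=\sqrt{32/27}.$$

Also $r\delta/\eta=\beta_0\delta\to0$, so (7) holds.

**b)** Take any $\epsilon^{2/3}\ll\delta\ll1$, and use the rule (15) with $c=1/2$ and a fixed $\kappa$. Lemma 6 and Jensen's inequality bound $\limsup_k\mathbb Ee^{V}$ by a constant. Moreover $|x|\le C(1+V)$ and $|S(k+d)-sx_k|\le d$. The long-run mean-square error is therefore $O(\delta^2)$, including the contribution of a failed calibration.

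Suppose that the infimum in the statement, divided by $\epsilon^{4/3}$, tended to infinity along a sequence. Choosing $\delta^2$ of strictly intermediate order would contradict the bound just obtained. The infimum is thus $O(\epsilon^{4/3})$, and Chebyshev's inequality gives the bound on $\pi$.

Conversely, suppose that $\pi(\epsilon^{2/3})\to0$ along some sequence of rules. Let $\delta/\epsilon^{2/3}\to\infty$ so slowly that $\delta\to0$ and $\pi(\epsilon^{2/3})\le e^{-2J(\delta)}$. Since $\pi(\delta)\le\pi(\epsilon^{2/3})$, this contradicts Theorem 1(a). The lower bound on the mean-square error follows.

**c)** We may assume that $\pi(\delta)\to0$. Put

$$Z(l)=\begin{pmatrix}\overline M(l)-Q\\ q+b(l)-Q\end{pmatrix},\qquad \mathsf A=\begin{pmatrix}-1&1\\-\beta_0&0\end{pmatrix},\qquad \mathsf F=\mathrm{Id}+\eta\mathsf A.$$

We have $|Z_1(l)-Z_1(l-m)|\le m\eta$. So whenever $|Z_2(l)|\le\min\{Q,1-Q\}$, equations (3) and (4) give

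$$Z(l+1)=\mathsf FZ(l)+\eta\,\xi(l+1)e_1+O(\epsilon^{3/2}). \tag{19}$$

Fix $t,\kappa>0$, and let $K=\lfloor t/\eta\rfloor$ and $\psi_j=(\mathsf F^{K-j})_{11}$. Then

$$\eta\sum_{j=1}^K\psi_j^2\to\Psi(t)=\int_0^t\big((e^{y\mathsf A})_{11}\big)^2dy.$$

The matrix $\mathsf A$ is stable, and along $\dot z=\mathsf Az$ the derivative of $z_1^2+z_2^2/\beta_0$ is $-2z_1^2$. Hence $\Psi(\infty)=1/2$ for every $\beta_0$.

By Lemma 4, for large $k$ there is an event $G\in\mathcal F(k)$ of probability at least $1/4$ on which $\|Z(k)\|=o(1)$ and $(\mathsf F^KZ(k))_1$ has a fixed sign. Suppose it is nonnegative; the other case is symmetric. Apply Lemma 5(a) with $\lambda_j=(1+\kappa)\delta\psi_j/(\sigma^2\Psi(t))$.

Under $\widetilde{\mathbb P}$, the variable $\xi(k+j)$ is $\lambda_jv(k+j-1)$ plus a martingale difference. The matrices $\mathsf F^{\pm j}$ are bounded for $j\le K$. In the solution of (19), the added drift therefore contributes $O(\delta)$, and the remainders contribute $O(\epsilon^{1/2})=o(\delta)$. By Doob's inequality, the maximum of the martingale contribution has $L^2$ norm $O(\epsilon^{1/2})$. It is thus $o(\delta)$ on an event of $\widetilde{\mathbb P}$-probability tending to one.

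On that event, induction on $j$ shows that $\|Z(k+j)\|=o(1)$ and that (19) holds throughout. In particular $v=\sigma^2+o(1)$, and so $Z_1(k+K)\ge(1+\kappa-o(1))\delta>\delta$. Lemma 5(a) now gives

$$-\log\pi(\delta)\le(1+o(1))\frac{(1+\kappa)^2\delta^2}{2\sigma^2\eta\,\Psi(t)}.$$

Letting $\kappa\to0$ and $t\to\infty$ completes the proof. ∎

### E. Proof of Theorem 3

Suppose that such rules exist. We use the scales of the tolerance $\delta$, so that $(a,c,D)=(0,1,0)$. For $\ell'\in\{1,\ell\}$ let $t=\sqrt{2\ell'/3}$. Then $\ell'+t^2/2=2t^2$ and $J(\ell'\delta)/\Lambda\to2t^3$.

Let $\mu_{\ell'}(k)$ be the variable $\mu$ of Section III-B, formed with this $t$ and with $D'=0$. It satisfies

$$\frac{\mu_{\ell'}(k)}s=(1+o(1))\frac{S(k)}s+(t+o(1))\frac{Tg(k)}s, \tag{20}$$

with deterministic coefficients. By Lemma 4 there is $\omega\to0$ with $\omega\ge rT$ and $\mathbb P(|g(k)|\le\omega)\ge1/2$ for large $k$.

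Fix $\kappa\in(0,1)$. Given the event $\{|g(k)|\le2\omega,\ |\mu_{\ell'}(k)|>\kappa s\}$, the bound (10) and Lemma 5(b) show that tolerance $\ell'\delta$ is violated at time $k+\lfloor tT\rfloor$ with probability at least

$$\exp\Big(-\Lambda\Big[\frac{(2t^2-\kappa)^2}{2t}+o(1)\Big]\Big)\ge e^{-\Lambda(2t^3-\kappa+o(1))}.$$

The last step uses $t^2\ge2/3$. Optimality at $\ell'\delta$ therefore forces, for large $k$,

$$\mathbb P\big(|g(k)|\le2\omega,\ |\mu_{\ell'}(k)|>\kappa s\big)\le e^{-\Lambda(\kappa-o(1))}. \tag{21}$$

The two values of $t$ in (20) differ. So if both $|\mu_1(k)|$ and $|\mu_\ell(k)|$ are at most $\kappa s$, then $|S(k)|+T|g(k)|\le C\kappa s$, where $C$ depends only on $\ell$.

Let $K=\lfloor T\rfloor$ and $G=\{|g(k)|\le\omega\}$. On $G$ we have $|g|\le2\omega$ throughout $[k,k+K]$. Apply (21) on a grid of $O(1/\kappa)$ times in this interval, with spacing at most $\kappa T$ and including both ends. Between grid points, $g$ moves by at most $r\kappa T\sim\kappa s/T$. By (8), there is $C'$ depending only on $\ell$ such that

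$$\mathbb P\big(G,\ |N|>C'\kappa s\big)\le e^{-\Lambda(\kappa-o(1))}.$$

Lemma 5(b) bounds the same probability from below by $\frac12e^{-\Lambda(C'^2\kappa^2/2+o(1))}$. For small $\kappa$ this is a contradiction. ∎

## IV. Scenarios

We now read off from (9) which resource limits performance, assuming (7) throughout. Three times are involved: the window $1/\eta$, the delay $d$, and the reaction time of the price, $T_0=\sqrt{\delta/(\eta r)}$.

| Scenario | Condition | Asymptotic value of $J$ |
|---|---|---|
| I | $T_0\gg1/\eta$ or $d\gg1/\eta$ | $\delta^2/(\sigma^2\eta)$ |
| II | $d\ll T_0\ll1/\eta$ | $\sqrt{32r/27}\,(\delta/\eta)^{3/2}/\sigma^2$ |
| III | $T_0\ll d\ll1/\eta$ | $\delta^2/(2\sigma^2\eta^2d)$ |

In Scenario I, feedback comes too late, and a calibrated constant price has the optimal exponent. Theorem 2(c) says that the rule (4) does not exceed this exponent, although its speed limit places it in Scenario II. When the error is of size $\delta$, that rule uses only a fraction of order $\delta$ of its permitted speed. The rule (15) obeys the same limit but moves the price more in ordinary operation.

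In Scenario II, a faster ledger brings no gain to leading order. With $\eta$ and $r$ of order $\epsilon$, this covers all delays $m\ll\sqrt\delta/\epsilon$. In Scenario III the roles are reversed, and faster prices bring no gain to leading order.

## V. Conclusions

For the clipped-linear model in the regime (7), we have found the optimal exponent of the violation probability as a function of window, price speed and ledger delay. A personalised rule attains it, so global signals cannot improve it. The same exponent gives the logarithm of the largest population that can be held within tolerance at once. In the scaling of [1], the best accuracy is of order $\epsilon^{2/3}$ rather than $\epsilon^{1/2}$, and an optimal rule must be tuned to its tolerance. We have not determined the exact exponent at a fixed tolerance, nor treated proclivities that drift and so defeat a single calibration.

## Appendix

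### 1) Proof of Lemma 4

Let $K=\lfloor\min\{1/\eta,\sqrt{s/r}\}\rfloor$. Then $K\to\infty$, $s/K\to0$ and $rK\to0$. Since $\eta K\le1$, we have $\sum_{j<K}\gamma^j\ge K/2$.

If $|S(k)|$ and $|S(k+K)|$ are both at most $s$, then (8) gives $|g(k)|\le(4s+2|N|)/K+rK$. Otherwise we use $|g(k)|\le1$. As $\mathbb E|N|\le\sqrt K/2$, it follows that

$$\limsup_k\mathbb E|g(k)|\le2\pi(\delta)+4s/K+K^{-1/2}+rK.\qquad∎$$

### 2) Proof of Lemma 5

**a)** Let $v=p(1-p)$. If $v=0$ the tilt changes nothing. Otherwise, by Taylor's theorem, the relative entropy of Bernoulli$(p+\lambda v)$ with respect to Bernoulli$(p)$ equals $\lambda^2v^2/(2p'(1-p'))$ for an intermediate value $p'$. We have $p'(1-p')\ge(1-|\lambda|)v$.

By the chain rule, the second term on the right of the stated inequality bounds the relative entropy of $\widetilde{\mathbb P}$ with respect to $\mathbb P(\cdot\,|\,G)$. By data processing for the indicator of $F$, this entropy is at least $\widetilde{\mathbb P}(F)\log(1/\mathbb P(F\,|\,G))-\log2$.

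**b)** Fix $y'>y$ and take $\lambda_j=\pm\vartheta y'\gamma^{K-j}/W(t)$. On $G$,

$$\sum_{j=1}^K\gamma^{2(K-j)}v(k+j-1)=\sigma^2T\big(W(t)+o(1)\big).$$

Under $\widetilde{\mathbb P}$, therefore, $\pm N$ equals $(y'+o(1))s$ plus a centred variable of variance at most $K/4=o(s^2)$. Hence $\widetilde{\mathbb P}(\pm N>ys)\to1$. The entropy bound in a) is $(1+o(1))\Lambda y'^2/(2W(t))$, and we let $y'\downarrow y$. ∎

### 3) Proof of Lemma 6

Drop the index $k$ from the current state. Write $\rho=\mathrm{sat}(z/\kappa)$, $u=-c(\rho+\Delta)$ and $\lambda=(1-\kappa)\theta/\Gamma$. Since $\mathrm{sat}$ is nondecreasing and 1-Lipschitz, $f\Delta\ge\Delta^2/\kappa^2$. By (13)–(15),

$$z_{k+1}=\gamma z+y,\qquad y=h\big(\Gamma f+\tau u+o(1)\big)+\zeta_{k+1}.$$

The function $U'$ is $\kappa^{-1}$-Lipschitz and $U(\gamma z)\le U(z)$, so

$$U(z_{k+1})\le U(z)+U'(\gamma z)\,y+y^2/(2\kappa).$$

Here $|U'(\gamma z)-\rho|\le\eta$. Also $y^2=O(h^2+s^{-2})=o(h)$, because $s^{-2}=h/(\sigma^2\Lambda)$. Using (12), we obtain, uniformly in the state,

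$$\mathbb E\big[e^{\Lambda V_{k+1}}\,|\,\mathcal F(k)\big]\le e^{\Lambda V_k}\exp\big(\Lambda h[\lambda R+o(1)]\big),$$

where

$$R=\rho(\Gamma f+\tau u)+\Gamma fu/c+\tfrac12\lambda\nu^2\rho^2.$$

By (13), $\frac12\lambda\nu^2=(1-\kappa)c\tau$. Substituting for $u$ gives

$$R=-\kappa c\tau\rho^2-c\tau\rho\Delta-\Gamma f\Delta\le-\frac{\kappa c\tau}2\rho^2-\frac{\Delta^2}{2\kappa^2}.$$

The inequality uses $\Gamma\ge1$, $\kappa c\tau\le1$ and $2|\rho\Delta|\le\kappa\rho^2+\Delta^2/\kappa$.

The final expression vanishes only at $z=f=0$. Furthermore $f$ is bounded, and $\rho^2=1$ for $|z|\ge\kappa$. By compactness there is $\varepsilon_1>0$ such that $\lambda R\le-2\varepsilon_1$ on $\{V\ge\kappa\}$, while $R\le0$ everywhere. Since $\Lambda h\to0$, eventually

$$\mathbb E\big[e^{\Lambda V_{k+1}}\,|\,\mathcal F(k)\big]\le(1-\varepsilon_1\Lambda h)\,e^{\Lambda V_k}+2\varepsilon_1\Lambda h\,e^{\Lambda\kappa}.$$

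Taking expectations and iterating proves the lemma. ∎

### 4) Proof of Lemma 7

Let $y(t)=A(t)-\tau e^{-at}$. Since $x\le\kappa-\tau f$,

$$L(t,x,f)\le\theta\kappa+\theta fy(t)+\phi(t)\le\theta\kappa+\frac{\theta f^2}{2c}+\Phi(t),\qquad \Phi=\phi+\frac{\theta c}2y^2.$$

By (13), $y'=\Gamma e^{-at}$ and $\phi'=\theta c(\tau\Gamma e^{-2at}-A)$. The terms in $e^{-2at}$ cancel, leaving

$$\Phi'(t)=\theta c\,A(t)\big(e^{a(t_*-t)}-1\big).$$

So $\Phi$ attains its maximum at $t_*$. There $y(t_*)=0$, and

$$\Phi(t_*)=\phi(t_*)=-\tfrac12\theta^2W(t_*+D)=-I.\qquad∎$$

## References

[1] P. Ferraro, L. Zhao, C. King and R. Shorten, "Personalised feedback control, social contracts, and compliance strategies for ensembles", arXiv:2103.07261.

[2] A. Li and C. G. Cassandras, "Towards achieving cooperation compliance of human drivers in mixed traffic", arXiv:2405.17594.

[3] A. Li, T. Bai, Y. Chen, C. G. Cassandras and A. A. Malikopoulos, "A cooperative compliance control framework for socially optimal mixed traffic routing", arXiv:2503.22837.

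[4] S. M. Meerkov and T. Runolfsson, "Residence time control", *IEEE Transactions on Automatic Control*, Vol. 33, 1988.

[5] P. Dupuis and H. J. Kushner, "Minimizing escape probabilities: a large deviations approach", *SIAM Journal on Control and Optimization*, Vol. 27, 1989.

[6] J. Hüsler and V. Piterbarg, "Extremes of a certain class of Gaussian processes", *Stochastic Processes and their Applications*, Vol. 83, pp. 257–271, 1999.

[7] P. Groeneboom and N. M. Temme, "The tail of the maximum of Brownian motion minus a parabola", arXiv:1011.3972.

[8] K. J. Åström, *Introduction to Stochastic Control Theory*, Academic Press, 1970.

[9] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls", *Systems & Control Letters*, Vol. 18, 1992.

[10] A. T. Fuller, "Analysis of nonlinear stochastic systems by means of the Fokker–Planck equation", *International Journal of Control*, Vol. 9, 1969.
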